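\documentclass{article}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\sech}{\operatorname{sech}}
\newcommand{\E}{\mathbb{E}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\title{Comment on the break point of the $p$-spin Ising spin glass in a field: the limit of perturbation theory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle
\begin{abstract}
\noindent
We show, for every $p\ge3$, that the expansion of the 1RSB break point about the continuous transition in a field diverges. We find the asymptotic form of its coefficients and of the least error attainable by truncation, including the constants, and prove that Borel summation recovers the solution of the 1RSB equations near the transition. On an arc of the transition line ending at a tricritical point, we prove that this solution is the equilibrium one.
\end{abstract}

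In 2001, Gillin and Sherrington (GS) \cite{gs} corrected a calculation by de Oliveira and Fontanari \cite{of} for $N$ Ising spins with Hamiltonian
\begin{gather}
\mathcal H=\sum_{i_1<\dots<i_p}J_{i_1\dots i_p}\sigma_{i_1}\cdots\sigma_{i_p}-h\sum_i\sigma_i .
\end{gather}
The couplings are independent centred Gaussians of variance $p!/2N^{p-1}$, and we take $p\ge3$ and $h>0$ throughout. A solution with one step of replica symmetry breaking (1RSB) has overlaps $q_0<q_1$ and a break point $x$. By expanding to third order in $\epsilon=q_1-q_0$, GS obtained $x=x_c+O(\epsilon)$ at the continuous transition. We determine how far this can be improved by going to higher orders. When $x_c<1$, the best truncation leaves an error asymptotic to a positive multiple of $\epsilon^{2x_c-2}e^{-a/\epsilon}$, with $a>0$ explicit.

Gillin, Nishimori and Sherrington \cite{gns} expanded the 1RSB stability condition to fourth order and found a triple point, beyond which the transition is to full replica symmetry breaking. The closest work on large orders is that of Crisanti and Rizzo \cite{cr}, who computed the free energy to order thirty for $p=2$, $h=0$. They conjectured that its series diverges because of the complex singularities of $\ln\cosh$, and we take that idea from them. In a field the Gaussian average over the local field suppresses each singularity taken alone. We find that the divergence comes from the two at $\pm i\pi/2$ acting together. The equilibrium phases are known rigorously for $p\ge3$ at $h=0$ \cite{zhou} and for $p=2$ in a field \cite{lop}; we do not use these results. Essential singularities are known at the first order transition of the lattice Ising model \cite{isakov}.

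We replace each overlap $q$ by the variance $r=\frac12p\beta^2q^{p-1}$, and write
\begin{gather}
Q(r)\doteq(2r/p\beta^2)^{1/(p-1)},\qquad q_0=Q(v),\qquad q_1=Q(v+t),\qquad b\doteq\beta h .
\end{gather}
Let $G_t(y)\doteq(2\pi t)^{-1/2}e^{-y^2/2t}$ and $\rho(y)\doteq G_v(y-b)$. As in GS, $T(n)$ and $S(n)$ are the averages of $\tanh^ny$ and $\sech^ny$ against $\rho$. The 1RSB equations say that
\begin{align}
P&\doteq\ln2+\frac{\beta^2}4+\Psi-\frac{v+t}2+\frac12\int_0^{v+t}Q\,dr-\frac x2\int_v^{v+t}Q\,dr,\\
\Psi&\doteq\frac1x\int\rho\,\ln(G_t*\cosh^x)\,dy
\end{align}
is stationary in $v,t,x$; the 1RSB free energy is $-P/\beta$. An Almeida--Thouless (AT) point is a solution $(\beta_c,h,v_c)$ of
\begin{gather}
e_1\doteq T(2)-Q(v)=0,\qquad e_2\doteq S(4)-Q'(v)=0 .
\end{gather}
At such a point the formula of GS reads
\begin{gather}\label{xc}
x_c\doteq\frac{4S(4)-4S(6)-Q''(v)}{2S(6)}=\left(2+\frac{p-2}{2(p-1)v}\right)\frac{S(4)}{S(6)}-2 .
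\end{gather}
We call the point tricritical if $x_c=1$.

We hold $h$ fixed and follow the solution that leaves an AT point. An \emph{expansion parameter} is any function $\tau(\beta,q_0,q_1)$, real analytic at that point, for which $\tau/t$ has a positive limit along the solution. We define $a$, $c$ and $M$ by
\begin{gather}\label{ac}
\frac{\pi^2}{4t}=\frac a\tau+c+O(\tau),\qquad
M\doteq\frac{\sqrt\pi\,x\,\rho(0)}{\Gamma(1-x)^2}\left(\frac\pi2\right)^{2x+1}.
\end{gather}
For example, $\tau=\epsilon$ has $a=\pi^2S(4)/4$. In the theorems, $M$, $\rho(0)$ and $S(6)$ are evaluated at the AT point.

\begin{theorem}\label{main}
Take any AT point with $x_c<1$. Then $x_c>\frac12$. For each small $t>0$ the 1RSB equations have exactly one solution $(\beta,v,x)$ near $(\beta_c,v_c,x_c)$, and $\beta-\beta_c$ is an expansion parameter. In every expansion parameter $\tau$, the break point has an asymptotic series $\sum x_n\tau^n$, and
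\begin{align}
x_n&\sim(-1)^{n+1}K\,\Gamma(n-\nu)\,a^{-n}&&(n\to\infty),\label{large}\\
\min_{L\ge0}\Big|x-\sum_{n<L}x_n\tau^n\Big|&\sim\sqrt{\pi/2}\;|K|\,(\tau/a)^{\nu+1/2}e^{-a/\tau}&&(\tau\downarrow0),\label{floor}
\end{align}
where
\begin{gather}\label{K}
\nu=2x_c-\frac52,\qquad K=\frac{384\,(2x_c-1)\,e^cM}{\pi^6x_c(1-x_c)S(6)}>0 .
\end{gather}
The series is Borel summable, with sum $x$ for small $\tau>0$. The same statements hold, with the same constants, for $x-X(\beta,q_0,q_1)$ whenever $X$ is analytic at the AT point. For $\tau=\beta-\beta_c$ they also hold for $P$, with $\nu=2x_c+\frac32$ and $K=e^cM$.
\end{theorem}

Thus no analytic change of expansion parameter removes the error, and no formula analytic in $\beta,q_0,q_1$ at the transition gives $x$ exactly. Theorem~\ref{main} concerns the equations solved by GS, whether or not their solution is stable. The next result identifies it with equilibrium on part of the line, and shows that perturbation theory is much worse, at a given $\beta-\beta_c$, at the tricritical end.

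\begin{theorem}\label{eq}
For every $p\ge3$ the AT line contains an arc on which $x_c<1$, ending at a tricritical point, with the following properties.

(i) At the tricritical point the solution for small $t>0$ again exists and is locally unique, but $1-x\sim\mu t$ and $\beta-\beta_c\sim\mu't^2$, with $\mu,\mu'>0$. Its break point is the Borel sum of a series obeying \eqref{large} and \eqref{floor} with $\nu=\frac12$ and $K=-12e^c\mu\rho(0)/(\sqrt\pi\,S(6))$.

(ii) At every point of the arc, the tricritical point included, and for $\beta$ slightly above $\beta_c$, the Parisi measure is $x\delta_{q_0}+(1-x)\delta_{q_1}$ and $P=\lim N^{-1}\E\ln\sum_\sigma e^{-\beta\mathcal H}$.
\end{theorem}

We do not show that the arc extends as far as the triple point of \cite{gns}. To prove the theorems we continue the solution to negative $t$ in both directions round the origin, and calculate the exponentially small difference between the two results. We first need some facts about the AT line. They include the sharp lower bound on $x_c$, which keeps $K$ from vanishing.

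\begin{lemma}\label{at}
The AT points form a continuous curve parametrized by $v\in(0,\infty)$, on which $x_c>\frac12$. As $v\to0$, both $b/v$ and $x_c$ tend to infinity. As $v\to\infty$, $b/v\to0$ and $x_c\to\frac12$. Wherever $x_c\le1$ we have $\partial_ve_1<0$, and the derivative $\lambda$ of $e_2$ with respect to $\beta$ along $e_1=0$, at fixed $h$, is positive.
\end{lemma}

\begin{proof}
Eliminating $\beta$ leaves $T(2)=(p-1)vS(4)$. As $b$ increases from $0$, the left side increases and the right side decreases to zero. At $b=0$ the Gaussian Poincar\'e inequality gives $T(2)\le vS(4)$. So there is a unique root $b(v)>0$, continuous in $v$, and it determines $\beta$ and $h$.

As $v\to0$ we get $b\to0$ and then $b^2\sim(p-2)v$, which gives the first pair of limits. As $v\to\infty$ we have $T(2)\to1$, while $S(4)\le e^{-b^2/8v}+16e^{-2b}$. Hence $b/v\to0$, so $S(6)/S(4)\to\int\sech^6/\int\sech^4=\frac45$ and $x_c\to\frac12$. For every $v$,
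\[
16S(4)-20S(6)=\int\rho\,(\sech^4)''=\int\rho''\sech^4>-S(4)/v .
\]
Thus $S(6)/S(4)<\frac25(2+\frac1{8v})$, and \eqref{xc} gives $x_c>\frac12$.

Now let $\langle\cdot\rangle$ be the average with weight $\rho\sech^4$, and let $D\doteq2v\partial_v+\beta\partial_\beta$. This operator dilates the local field and annihilates $Q(v)$. At an AT point
\begin{align*}
\partial_ve_1&=-2\int\rho\tanh^2y\sech^2y<0,&
De_1&=2\int\rho\,y\tanh y\sech^2y\ge-\partial_ve_1,\\
\frac{\partial_ve_2}{S(4)}&=\frac{\langle(y-b)^2\rangle}{2v^2}+\frac{p-3}{2(p-1)v},&
\frac{De_2}{S(4)}&=1+\frac{\langle y(y-b)\rangle}v .
\end{align*}
With $\bar y\doteq\langle y\rangle>0$ and $w\doteq(\bar y-b)/v$, it follows that
\[
\beta\lambda=De_2-\partial_ve_2\frac{De_1}{\partial_ve_1}\ge De_2+\partial_ve_2\ge S(4)\left(1+\bar yw+\tfrac12w^2\right)\ge S(4)\left(1-\tfrac12\bar y^2\right).
\]
Integration by parts gives $\langle(y-\bar y)(4\tanh y+(y-b)/v)\rangle=1$, so $\langle(y-\bar y)\tanh y\rangle\le\frac14$. Since $y(1-\tanh y)\le\frac13$ for all $y$, we obtain $\bar y(1-\langle\tanh y\rangle)\le\frac7{12}$. If $x_c\le1$, then \eqref{xc} gives $\langle\tanh^2y\rangle<\frac13$. Hence $\bar y\le\frac7{12}(1-3^{-1/2})^{-1}<\sqrt2$, and $\lambda>0$.
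\end{proof}

The 1RSB equations are degenerate at $t=0$. Following the idea of GS, we pass to linear combinations that are not. Let $m(r)$ equal $0$, $x$ and $1$ on $[0,v)$, $[v,v+t)$ and $[v+t,r_{\max}]$ respectively, where $r_{\max}\doteq p\beta^2/2$. Define $\phi(r,y)$ and a diffusion $Y_r$, driven by a Brownian motion $W_r$, by
\[
\phi_r+\tfrac12(\phi_{yy}+m\phi_y^2)=0,\quad\phi(r_{\max},y)=\ln\cosh y,\qquad dY=m\phi_y\,dr+dW,\quad Y_0=b .
\]
Put $U(r)\doteq\E\,\phi_y(r,Y_r)^2$ and $g\doteq U-Q$. The variation of $P$ is $\frac12\int g\,\delta m\,dr$ \cite[\S3.1]{jt}, so
\begin{gather}\label{grad}
g(v)=\frac{2(P_t-P_v)}x,\qquad g(v+t)=-\frac{2P_t}{1-x},\qquad\int_v^{v+t}g=2P_x .
\end{gather}
For $t>0$ and $0<x<1$ the 1RSB equations are therefore equivalent to $E=0$, where
\begin{gather}\label{E}
E_1\doteq g(v),\qquad E_2\doteq\frac{g(v+t)-g(v)}t,\qquad
E_3\doteq\frac{6\,(g(v)+g(v+t))}{t^2}-\frac{12}{t^3}\int_v^{v+t}g .
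\end{gather}
It\^o's formula gives $U'=\E\phi_{yy}^2$ and $U''=\E(\phi_{yyy}^2-2m\phi_{yy}^3)$, and similar polynomial expressions for the higher derivatives where $m$ is constant. All $y$-derivatives of $\phi$ are bounded, and on $[v,v+t]$ they differ by $O(t)$ from those of $\ln\cosh$. So on this interval each derivative of $g$ is within $O(t)$ of a limit that is smooth in $z\doteq(\beta,v,x)$. By Taylor's theorem $E_3=g''(v+\frac t2)+O(t^2)$, and as $t\downarrow0$
\begin{gather}\label{E0}
E(t,z)\to\big(e_1,\;e_2,\;4S(4)-4S(6)-2xS(6)-Q''(v)\big).
\end{gather}
This vanishes at $z_c\doteq(\beta_c,v_c,x_c)$. Its Jacobian $J$ there is block triangular, with $x$-column $(0,0,-2S(6))$. By Lemma~\ref{at}, $J$ is invertible when $x_c\le1$.

We now make $t$ complex. Let $\Sigma$ be a sector $0<|t|<t_0$, $|\arg t|<\pi+\delta$ on the Riemann surface of the logarithm; we shrink $t_0$ and $\delta$ when necessary. The \emph{jump} of a function $F$ on $\Sigma$ is
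\[
[F](s)\doteq F(se^{i\pi})-F(se^{-i\pi}),\qquad|\arg s|<\delta .
\]
The next lemma is the standard dispersion argument \cite{bw,balser}.

\begin{lemma}\label{ch}
Let $F$ be bounded and holomorphic on $\Sigma$, with $[F]=O(e^{-d/|s|})$ for some $d>0$. On smaller sectors $F$ has an asymptotic series $\sum F_nt^n$, which may be differentiated termwise, and $F$ is its Borel sum for small $t>0$. The expansion is uniform and holomorphic in any parameters in which the hypotheses are. If
\[
[F](s)\sim2\pi iK(s/a)^\nu e^{-a/s}\qquad(s\downarrow0),
\]
with $K\ne0$, $a>0$ and $\nu$ real, then \eqref{large} and \eqref{floor} hold for $F$, with $\tau=t$.
\end{lemma}

\begin{proof}
Cauchy's formula on a slit disc gives
\[
F(t)=\tilde F(t)-\frac1{2\pi i}\int_0^{t_0}\frac{[F](s)}{s+t}\,ds,
\]
with $\tilde F$ holomorphic in $|t|<t_0$. Insert
\[
\frac1{s+t}=\sum_{n<L}\frac{(-t)^n}{s^{n+1}}+\frac{(-t)^L}{s^{L+1}}\,\frac1{1+t/s}.
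\]
On sectors away from the slit the remainder is at most $C^{L+1}L!\,|t|^L$, and rotating the slit covers every smaller sector of $\Sigma$. Cauchy's estimates give termwise differentiation, and Watson's theorem gives Borel summability.

Under the last hypothesis the integral for $F_n$ is asymptotically a Gamma integral, concentrated at $s\sim a/n$. This gives \eqref{large}. It also shows that the remainder after $L$ terms is $F_Lt^L(1+o(1))/(1+Lt/a)$ as $L\to\infty$. The estimate is uniform in $0<t<t_0/2$, because $(1+Lt/a)/(1+t/s)$ lies between $1$ and $Ls/a$. For bounded $L$ the remainder exceeds a fixed power of $t$, since infinitely many $F_n$ are nonzero. Finally, $\Gamma(L-\nu)(t/a)^L/(1+Lt/a)$ is least at $L=a/t+O(1)$, and Stirling's formula gives \eqref{floor}.
\end{proof}

The main step is to find the jump of $\Psi$.

\begin{lemma}\label{jump}
For $(v,b,x)$ in a small complex neighbourhood of any positive triple, $\Psi$ extends to a bounded holomorphic function of these variables and of $t\in\Sigma$. Moreover
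\begin{gather}\label{Delta}
[\Psi]=(1+\omega)\Delta+O(e^{-3/|s|}),\qquad\Delta\doteq2\pi iM\left(\frac{4s}{\pi^2}\right)^{2x+3/2}e^{-\pi^2/4s},
\end{gather}
where $\omega$ is holomorphic in $(s,v,b,x)$ and tends uniformly to zero with $s$.
\end{lemma}

\begin{proof}
Take $\delta=\frac1{10}$ and $|\arg v|<\delta/8$. The even function $f\doteq\cosh^x$ is holomorphic in the plane cut along $\pm i[\frac\pi2,\infty)$, and equals $2^{-x}e^{xy}(1+e^{-2y})^x$ in the right half plane. Write $f_R$ and $f_L$ for its values on the imaginary axis approached from the right and left. Put $\rho_e(y)\doteq\rho(y)+\rho(-y)$.

First suppose that $|\theta|\le\theta_0\doteq\frac\pi4-\frac\delta8$ and $|\arg t-2\theta|\le\frac\pi2-\frac\delta4$. Define
\begin{gather}\label{ray}
Z(y)\doteq\int_{e^{i\theta}\mathbb R}f(w)G_t(w-y)\,dw,\qquad x\Psi=\int_0^{\infty e^{i\theta}}\rho_e\ln Z\,dy .
\end{gather}
Since $\tanh$ is bounded on the line $e^{i\theta}\mathbb R$, we have $Z=f\,(1+O(|t|^{1/2}))$ uniformly on it. This fixes the logarithm. By Cauchy's theorem neither the entire function $Z$ nor $\Psi$ depends on the choice of $\theta$. This continues $\Psi$ to $|\arg t|<\pi-\delta/2$.

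To go further, define for $|\arg s|<\delta$ the entire functions
\[
Z_{R,L}(y)\doteq\int_{\mathbb R}f_{R,L}(iu)\,G_s(u+iy)\,du,\qquad
A(y)\doteq\int_{\pi/2}^\infty(f_R-f_L)(iu)\,G_s(u+iy)\,du,
\]
and $B(y)\doteq-A(-y)$. Thus $A$ and $B$ are the contributions of the upper and lower cuts, and
\begin{gather}\label{sym}
Z_R-Z_L=A+B,\qquad Z_L(y)=Z_R(-y).
\end{gather}
Let $y$ lie in the closed right half plane, at distance at least $\frac14$ from the zeros of $\cosh$. Then $|f(y+iu)/f(y)-1|\le C|u|e^{C|u|}$ for real $u$. Moving the contour to the vertical line through $y$ gives $Z_R(y)=f(y)(1+O(|s|^{1/2}))$, uniformly.

Let $\mathcal C$ run from $0$ to $i$ and then along $y=i+\ell e^{i\pi/3}$, $\ell\ge0$. It stays in the region just described, as does its complex conjugate $\bar{\mathcal C}$. We claim that the continuations are
\begin{subequations}\label{cont}
\begin{align}
x\Psi(se^{i\pi})&=\int_0^\infty\rho_e\ln Z_R\,dy+\int_{\mathcal C}\rho_e\ln(1-B/Z_R)\,dy,\label{up}\\
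x\Psi(se^{-i\pi})&=\int_0^\infty\rho_e\ln Z_R\,dy+\int_{\bar{\mathcal C}}\rho_e\ln(1-A/Z_R)\,dy .
\end{align}
\end{subequations}
By reflection it suffices to check the first. The kernel in $B$ is $G_s(\zeta)$, with $\zeta=u-iy$ and $u\ge\pi/2$, so $B$ is exponentially small on $[0,i]$. On the infinite part of $\mathcal C$,
\[
|s|\operatorname{Re}(\zeta^2/s)\ge(u+1)^2\cos\delta+\ell^2\cos(\tfrac\pi3+\delta).
\]
For small $s$ this overcomes the growth of $\rho_e$ and $f$. Since $\frac12(1+\frac\pi2)^2\cos\delta>3$, that part of the integral is $O(e^{-3/|s|})$. So \eqref{up} is bounded and holomorphic.

To compare it with \eqref{ray}, take $-\delta<\arg s<-\delta/2$ and $\theta=\theta_0$. Rotate the $w$-contour to the imaginary axis. It meets the upper cut from the right and the lower cut from the left, so $Z=Z_R-B$. For $\theta_0\le\arg y\le\pi/2$ we have $|\arg(\zeta^2/s)|\le\frac\pi2-\frac\delta4$ and $|\zeta|^2\ge u^2+|y|^2$. Hence $B=O(e^{-d(1+|y|^2)/|s|})$ there, for some $d>0$. We may therefore split $\ln Z=\ln Z_R+\ln(1-B/Z_R)$ in \eqref{ray}, move the first integral to the real axis, and move the second to $\mathcal C$. This proves the claim.

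Now subtract the two lines of \eqref{cont}, discard the infinite parts of the paths, and substitute $y\to-y$ on $[0,-i]$. By \eqref{sym} the terms of first order in the cuts cancel:
\[
\left(1-\frac B{Z_R}\right)\left(1+\frac B{Z_L}\right)=1+\frac{AB}{Z_RZ_L}.
\]
We are left with
\begin{gather}\label{pair}
x[\Psi]=\int_0^i\rho_e\ln\left(1+\frac{AB}{Z_RZ_L}\right)dy+O(e^{-3/|s|}).
\end{gather}
For integer $j$ and $|u-j\pi|<\pi/2$ we have $(f_R-f_L)(iu)=2i\sin(j\pi x)|\cos u|^x$. In particular $A/\sin\pi x$ is holomorphic in $x$, even at integers. Watson's lemma at the endpoint $u=\pi/2$ gives, uniformly for $-1\le\eta\le1$,
\[
\frac{A(i\eta)}{\sin\pi x}\sim\frac{2i\,\Gamma(1+x)}{\sqrt{2\pi s}}\left(\frac s{\pi/2-\eta}\right)^{1+x}e^{-(\pi/2-\eta)^2/2s}.
\]
So $AB$ carries the factor $\exp(-\pi^2/4s-\eta^2/s)$, and \eqref{pair} is dominated by $\eta=0$, where $Z_RZ_L\to1$. By Laplace's method its integral, divided by $\sin^2\pi x$, is asymptotic to
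\[
i\rho(0)\sqrt{\pi s}\;\frac{2\,\Gamma(1+x)^2}{\pi s}\left(\frac{2s}\pi\right)^{2+2x}e^{-\pi^2/4s}.
\]
The identity $\Gamma(1+x)\sin\pi x=\pi x/\Gamma(1-x)$ now gives \eqref{Delta}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
For later use we allow $x_c=1$ until stated otherwise. Equations \eqref{grad} and \eqref{E} extend $E$ to $t\in\Sigma$ and complex $z$ near $z_c$. The division by $1-x$ is harmless, since $P_t$ vanishes identically at $x=1$. By Lemmas~\ref{ch} and~\ref{jump}, $E$ has an asymptotic expansion in integer powers of $t$, with coefficients holomorphic in $z$. By \eqref{E0} the negative powers vanish on an open set of real $z$, and hence identically.

It follows that $z\mapsto z-J^{-1}E(t,z)$ is a contraction of a small ball about $z_c$ for small $t\in\Sigma$. Its fixed point $z(t)=z_c+O(t)$ is holomorphic, is real for $t>0$, and is the only zero of $E$ in the ball. Subtracting the equations at $t=se^{\pm i\pi}$ gives
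\begin{gather}\label{lin}
(J+O(s))\,[z]=-[E],
\end{gather}
where $[E]$ is taken at the fixed argument $z=z(se^{-i\pi})$. So $[z]$ is exponentially small, and $z(t)$ has an asymptotic series by Lemma~\ref{ch}.

We next find $\beta(t)$ for real $t$. Since $\phi_y(v,y)=\tanh y$ when $x=1$, the equation for $\phi$ gives
\[
\phi_y(v,y)=\tanh y-(1-x)\,t\,\big(\tanh y\sech^2y+O(t)\big),
\]
and this may be differentiated in $y$. At the AT point $\partial_ve_2=4S(4)-6S(6)+2x_cS(6)$, by \eqref{xc}. Along the solution we thus have
\begin{align*}
g(v)&=e_1+(1-x)\,t\,\big(\partial_ve_1+O(t)\big),\\
g'(v)&=e_2+(1-x)\,t\,\big(\partial_ve_2-2x_cS(6)+O(t)\big).
\end{align*}
Let $g_3$ be the limit of $g'''$ on $[v,v+t]$ as $t\downarrow0$. The equations $E=0$ and Taylor's theorem give $g(v)=0$ and $g'(v)=g_3t^2/12+O(t^3)$. Linearizing $e_1$ and $e_2$, we find $v-v_c=O(|1-x|t+t^2)$ and
\begin{gather}\label{beta}
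\lambda(\beta-\beta_c)=2x_cS(6)(1-x)\,t+\tfrac1{12}g_3t^2+O(|1-x|t^2+t^3).
\end{gather}
If $x_c<1$, then $\beta-\beta_c$ is therefore an expansion parameter.

To evaluate \eqref{lin}, suppose that $|1-x(t)|\ge d|t|$ for some $d>0$, which is automatic if $x_c<1$. Since $3>\pi^2/4$, the last term of $[\Psi]$ in \eqref{Delta} and its derivatives are then negligible. Put $\Lambda\doteq|\Delta/(1-x)|$. Only $\Psi$ contributes to the jump of $P$ at fixed $z$, so Cauchy's estimates for $\omega$ give
\[
[P_t]\sim-\frac{\pi^2}{4s^2}\Delta,\qquad[P_v]=O(\Lambda),\qquad[P_x]=O(\Lambda|\ln s|).
\]
By \eqref{grad} and \eqref{E}, both $[E_1]$ and $[E_2]$ are $O(\Lambda|s|^{-3})$, whereas
\[
[E_3]\sim\frac6{s^2}\cdot\frac{\pi^2\Delta}{2s^2}\left(\frac1{1-x}-\frac1x\right).
\]
Here we have used $x_c\ne\frac12$. The triangular form of $J$ now gives
\begin{gather}\label{xjump}
[\beta],\,[v]=O(\Lambda|s|^{-3}),\qquad[x]\sim\frac{3\pi^2(2x-1)}{2x(1-x)S(6)}\,\frac\Delta{s^4}.
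\end{gather}
Any analytic function of $(\beta,q_0,q_1)$, such as $X$ or $\tau$, thus has jump $O(\Lambda|s|^{-3})=o([x])$.

It remains to change variable. Since $\tau'(t)$ tends to a positive constant, $\tau(t)$ has a holomorphic inverse on a smaller sector of the same kind. Let $t=s_\pm e^{\pm i\pi}$ correspond to $\tau=\sigma e^{\pm i\pi}$. Then $s_+-s_-=O([\tau](s_-))$. As $x'(t)$ is bounded, the jump of $x$ at fixed $\tau$ is asymptotic to $[x](s_-)$. By \eqref{ac},
\[
4s_-/\pi^2\sim\sigma/a,\qquad e^{-\pi^2/4s_-}\sim e^ce^{-a/\sigma},\qquad s_-^{2x}\sim s_-^{2x_c}.
\]
Now take $x_c<1$. Substituting in \eqref{xjump} gives the jump $2\pi iK(\sigma/a)^\nu e^{-a/\sigma}$ to leading order, with the constants \eqref{K}. Lemma~\ref{ch} proves the assertions about $x$ and $x-X$.

For $\tau=\beta-\beta_c$ the two continuations have the same $\beta$, and each is a stationary point of its own branch of $P$. The second derivatives of $P$ are bounded by Lemma~\ref{ch}. The stationary values therefore differ by $[\Psi](s_-)+O(\Lambda^2|s_-|^{-8})\sim\Delta$, and Lemma~\ref{ch} applies once more.
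\end{proof}

For Theorem~\ref{eq} we need to control $g$ far from $v$. Put $H\doteq\ln(U'/Q')$, which has the sign of $g'$. At an AT point with $t=0$, we have $m=1$ for $r\ge v$, and we use the resulting diffusion to define $H$ for all such $r$. By \eqref{xc},
\begin{gather}\label{H}
H(v)=0,\qquad H'(v)=2(x_c-1)S(6)/S(4).
\end{gather}

\begin{lemma}\label{conc}
If $t=0$ and $b\ge v$, then $H''(r)<0$ for all $r\ge v$.
\end{lemma}

\begin{proof}
Put $\alpha\doteq b/v$. For $r\ge v$ the drift of $Y$ is $\tanh Y$, so its density is $e^{-(r-v)/2}\cosh y\;G_{r-v}*(\rho\sech)$. Hence $U'(r)$ is proportional to $e^{-r/2}I(r)$, where
\[
I(r)\doteq\int\chi_r\sech^3y\,dy,\qquad\chi_r\doteq G_{r-v}*\chi_v,\qquad\chi_v(y)\doteq\frac{\cosh\alpha y}{\cosh y}\,G_v(y).
\]
Since $(\ln Q')''\ge1/2r^2$, it suffices to prove $(\ln I)''<1/2r^2$. With $\langle\cdot\rangle$ now the average with weight $\chi_r\sech^3$, the heat equation gives
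\begin{gather}\label{mom}
4(\ln I)''=\langle81-408\sech^2y+360\sech^4y\rangle-\langle9-12\sech^2y\rangle^2 .
\end{gather}

We compare $\chi_r$ with two families $\psi_r$ of solutions of the heat equation. For $\psi_r=e^{\kappa^2r/2}\cosh\kappa y$, $0\le\kappa<3$, the corresponding $(\ln I)''$ is zero. For $\psi_r=G_{r'}$, with $r'-r$ a nonnegative constant, it is
\begin{gather}\label{gauss}
\frac1{2r'^2}-\frac{\langle y^2\rangle}{r'^3}+\frac{\operatorname{Var}(y^2)}{4r'^4}<\frac1{2r'^2}.
\end{gather}
This follows from the Brascamp--Lieb inequality \cite{bl}, $\operatorname{Var}F\le\langle F'^2/V''\rangle$ for a weight $e^{-V}$ with $V''>0$. By \eqref{mom} it is enough, at a given $r$, to find a $\psi_r$ with the same $\langle\sech^2y\rangle$ as $\chi_r$ and no smaller $\langle\sech^4y\rangle$.

For each of these solutions the logarithmic derivative of $\chi_v/\psi_v$ has the form
\[
\alpha\tanh\alpha y-\tanh y-\kappa\tanh\kappa y-\kappa'y,\qquad\kappa,\kappa'\ge0 .
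\]
On $y>0$ this is negative if $\kappa>\alpha$. Otherwise its quotient by $\tanh\alpha y$ is nonincreasing. So for every $C>0$, $\chi_v-C\psi_v$ changes sign at most twice on $y>0$, and if twice then in the order $-,+,-$. On even functions the heat kernel is $\cosh(yy'/(r-v))$, up to positive factors depending on one variable. Its power series shows that it is totally positive on $y,y'>0$. Such a kernel cannot increase the number of sign changes, and preserves their order when it preserves their number \cite[Ch.~5]{karlin}. The sign property therefore persists at time $r$. For the same reason $\chi_r/G_r$ is nondecreasing on $y>0$.

The last fact shows that $\langle\sech^2y\rangle$ is no larger for $\chi_r$ than for $G_r$. As $r'$ goes from $r$ to $\infty$, and then $\kappa$ from $0$ to $3$, its value for $\psi_r$ passes continuously from that of $G_r$ to zero. So some $\psi_r$ matches $\chi_r$. For a suitable $C$, the function $(\chi_r-C\psi_r)\sech^3y$ is then orthogonal to $1$ and to $\sech^2y$. Unless it vanishes, it must have the signs $-,+,-$, changing at points $y_1<y_2$. Its integral against $(\sech^2y-\sech^2y_1)(\sech^2y-\sech^2y_2)$ is negative. This is the required inequality for $\langle\sech^4y\rangle$.
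\end{proof}

\begin{proof}[Proof of Theorem~\ref{eq}]
By Lemma~\ref{at} there is a smallest $v=v_1$ on the AT line at which $b=v$. There $\chi_r=G_r$, so $U(r)=\int G_r(y-r)\tanh^2y\,dy$. This formula extends $U$ and $H$ to all $r>0$, with $U(0+)=0$ and, by \eqref{gauss}, $H''<0$. If $x_c\ge1$, then \eqref{H} would give $H<0$ on $(0,v_1)$. Integration would give $U(v_1)<Q(v_1)$, contradicting $e_1=0$. So $x_c(v_1)<1$.

Since $x_c\to\infty$ as $v\to0$, there is a largest $v_*<v_1$ with $x_c=1$. This is our tricritical point. We have $x_c<1$ on $(v_*,v_1]$, and $b>v$ at $v_*$. By \eqref{H} and Lemma~\ref{conc}, $g_3=S(4)H''(v_*)<0$ there.

For (i), the solution was constructed in the proof of Theorem~\ref{main}, which also shows that $\beta-\beta_c$ and $v-v_c$ are $O(t^2)$. At $x=1$ the function $g$ does not depend on $t$, so the term of $E_3$ linear in $t$ is $g_3t/2$. Thus $-2S(6)(x-1)+g_3t/2=O(t^2)$. With \eqref{beta} this gives
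\[
\mu=-\frac{g_3}{4S(6)}>0,\qquad\mu'=-\frac{5g_3}{12\lambda}>0 .
\]
The expansion $1-x\sim\mu t$ holds throughout $\Sigma$, so \eqref{xjump} and the change of variable after it remain valid. In \eqref{xjump} we now have $(1-x)^{-1}\Gamma(1-x)^{-2}\sim1-x\sim-\mu s$. This gives the stated $\nu$ and $K$, and Lemma~\ref{ch} completes (i).

For (ii) we use the Parisi formula \cite{tal,pan}. It identifies $\lim N^{-1}\E\ln\sum_\sigma e^{-\beta\mathcal H}$ with the minimum of a functional of probability measures, whose value at $x\delta_{q_0}+(1-x)\delta_{q_1}$ is $P$. By \cite[Proposition 1.1]{jt}, this measure is the unique minimizer if $\int_r^{r_{\max}}g$ is least at both $r=v$ and $r=v+t$. As $\int_v^{v+t}g=0$, we need only show that
\begin{gather}\label{opt}
\int_v^rg\le0\qquad(0\le r\le r_{\max}).
\end{gather}
Take an AT point with $v_c\ge v_*$ sufficiently close to $v_*$, and then $t>0$ sufficiently small. We have $0<x<1$, and these $t$ cover an interval of $\beta$ above $\beta_c$. By continuity $g'''<0$ on $[v,v+t]$. Beyond $v+t$ the derivatives of $U$ are averages of polynomials in $\tanh Y_r$, which depend continuously on all the parameters. So Lemma~\ref{conc} and compactness give $H''<0$ on $[v+t,r_{\max}]$.

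On $[v,v+t]$ the function $g$ vanishes at both ends and has zero integral. Since $g'''<0$, it has exactly one interior zero, and is first negative and then positive. This proves \eqref{opt} on that interval. It also shows that $g'(v)$, $g'(v+t)$ and the left limit of $g''$ at $v+t$ are negative.

On $(0,v)$ we have $g''=\E\phi_{yyy}^2-Q''>0$. Since $g(v)=0$ and $g'(v)<0$, $g$ is positive there, and \eqref{opt} holds.

At $v+t$, $g''$ jumps down by $2(1-x)\E\phi_{yy}^3$. Just to the right of this point $g'$, $g''$ and $Q''$ are all negative, so $H<0$ and $H'=(g''Q'-g'Q'')/(U'Q')<0$. Concavity keeps $H$ negative up to $r_{\max}$. Hence $g<0$ on $(v+t,r_{\max}]$, which completes \eqref{opt}.
\end{proof}

\end{document}
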